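# Transient Growth versus Convergence Rate for Methods with Predetermined Step Sizes, with Applications to Equilibrium Problems and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diminishing step sizes allow a strongly pseudomonotone equilibrium problem to be solved without knowing its Lipschitz-type constant $L$ or its modulus $\gamma$. However, the error may rise before it falls. We determine how this hump, the largest ratio of the error to the initial error, limits every *predetermined* method, that is, every method that combines past operator values with coefficients fixed in advance.

Let $\lambda_k$ decrease to zero with infinite sum, and let $T(L)=\prod_k\max\{1,\lambda_kL\}$. Among predetermined methods with hump $O(T(L))$, the best worst-case error after $n$ evaluations is $\exp(-\Theta(\gamma(\lambda_1+\dots+\lambda_n)))$ for $L\ge2\gamma$ and $n\to\infty$. The inertial Popov subgradient extragradient algorithm attains it. A non-decreasing hump bound $G\ge5$, with $\log G$ convex in $\log L$, is compatible with convergence on all problems if and only if $\int^\infty L^{-2}\log G(L)\,dL=\infty$.

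For strongly monotone variational inequalities, a hump $e^{\sigma L}$ permits the rate $n^{-2\sigma\gamma/\pi}$ for all $L$, and no higher power. For gradients of smooth strongly convex functions, stronger inertia changes the weight $L^{-2}$ in the criterion to $L^{-3/2}$. In that class, with $L$ known and $\gamma$ unknown, a predetermined method can have a linear rate $\exp(-cn\phi(\gamma/L))$, with $\phi$ positive and non-decreasing, if and only if $\int_0^1\phi(t)t^{-3/2}dt<\infty$.

**Keywords:** equilibrium problem; diminishing step sizes; inertial methods; lower bounds; variational inequality; Nash–Cournot model

## 1. Introduction

The equilibrium problem (EP) of Blum and Oettli [2] includes variational inequalities, minimization problems and Nash games. Popov's two-step method [3] was carried over to bifunctions in [4] and combined with a half-space step in [5]. With a constant step size, these methods need a bound on the Lipschitz-type constant $L$. For strongly pseudomonotone problems this need can be removed by using steps that tend to zero and have infinite sum [6,7]. Rehman et al. [1] added inertia to this scheme and proved strong convergence without knowledge of $L$ or of the modulus $\gamma$.

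Their experiments led them to two observations that their theorems do not explain. First, the step-size sequence governs the speed, and the slowly decreasing sequences in their electricity market test need the fewest iterations. Second, steps that do not fit the problem produce what they call a hump in the error. One would like to have the speed without the hump. Inertia, longer memory, averaging, restarts and non-monotone schedules are all natural things to try.

Earlier work covers parts of this question. Transients that are exponential in $L$ are known for the stochastic gradient method with polynomially decaying steps [8,9], but those results concern particular recursions. Lower bounds for whole classes of methods usually fix the constants in advance [10–13]. For known $L$ and unknown $\gamma$, Arjevani and Shamir [10] obtained a negative result by comparing the error with $(1-\gamma/L)^n$ itself. Once constants are allowed, fixed restart schedules do better, and Fercoq and Qu [14] obtained nearly geometric convergence in this way. Self-adaptive methods, such as that of [15], estimate $L$ from difference quotients and lie outside our model.

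In this work we treat all predetermined methods at once. The results are as follows.

1. On strongly pseudomonotone EPs, a step sequence fixes both a hump and a rate for the algorithm of [1] (Theorem 1). No predetermined method improves this pair, except for absolute constants (Theorem 2 and Corollary 1).
2. Among regular hump bounds, those compatible with convergence are characterized by a logarithmic integral (Corollary 2). In particular, no convergent predetermined method has a hump of order $\exp(L/\log^2L)$.
3. For strongly monotone variational inequalities, the trade-off at hump $e^{\sigma L}$ has the exact constant $2/\pi$ (Theorem 3).
4. When the operator is the gradient of a smooth strongly convex function, inertia does improve the trade-off. We characterize the attainable regular humps and the attainable dependence of the rate on $\gamma$ (Theorems 4 and 5).

The lower bounds use the classical representation of the error by polynomials, together with Poisson's inequality. The same inequality underlies Bernstein's weighted approximation problem and the Denjoy–Carleman theorem [16], as well as the waterbed effect in feedback control [17]. What we add is its application to step-size design and the matching upper bounds for nonlinear constrained problems.

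Section 2 fixes the model and collects auxiliary facts. Section 3 analyses the two-step algorithm, and Section 4 proves the lower bounds. Section 5 treats variational inequalities. Section 6 returns to the step sizes and the market model of [1].

## 2. Background

Let $K$ be a non-empty closed convex subset of a real Hilbert space $\mathbb E$, and let $P_K$ be the metric projection. The EP for $f:\mathbb E\times\mathbb E\to\mathbb R$ asks for $\xi\in K$ with $f(\xi,v)\ge0$ for all $v\in K$. A variational inequality is the case $f(u,v)=\langle F(u),v-u\rangle$.

**Definition 1.** Let $0<\gamma\le L$. The class $\mathcal C_E(\gamma,L)$ consists of the solvable EPs with the following properties.

- (B1) For $u,v\in K$, we have $f(u,u)=0$, and $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$.
- (B2) For $u,v,w\in\mathbb E$, we have $f(u,w)\le f(u,v)+f(v,w)+\frac L2\|u-v\|^2+\frac L2\|v-w\|^2$.
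- (B3) Each $f(u,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

The class $\mathcal C_M(\gamma,L)$ consists of the variational inequalities with $F$ $\gamma$-strongly monotone and $L$-Lipschitz on $\mathbb E$. The class $\mathcal C_P(\gamma,L)$ consists of those in which, in addition, $F=\nabla\Phi$.

These are the assumptions of [1], and $\mathcal C_P\subset\mathcal C_M\subset\mathcal C_E$.

**Definition 2.** A method starts at $y_0=x_0\in K$ and reports $y_n$ after $n$ evaluations. It is *predetermined* if, on variational inequalities with $K=\mathbb E$, its evaluation points $x_n$ and its reports have the form
$$x_n=x_0-\sum_{k<n}c_{n,k}F(x_k),\qquad y_n=x_0-\sum_{k<n}c'_{n,k}F(x_k),\tag{1}$$
with real coefficients that do not depend on the problem or on $x_0$.

For $X\in\{E,M,P\}$, its *error* and *hump* are
$$e_n^X(\gamma,L)=\sup\frac{\|y_n-\xi\|}{\|x_0-\xi\|},\qquad h^X(\gamma,L)=\sup_{n\ge0}e^X_n(\gamma,L).$$
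The first supremum is over $\mathcal C_X(\gamma,L)$ and all $x_0\ne\xi$. The method *converges on* $\mathcal C_X$ if $e_n^X(\gamma,L)\to0$ for all $0<\gamma\le L$.

Form (1) allows any fixed schedule of inertia, extrapolation, anchoring, averaging and restarting. It also allows steps of either sign.

**Definition 3.** A *step sequence* is a positive non-increasing sequence $(\lambda_k)_{k\ge1}$ tending to zero. We write
$$\Lambda_n=\sum_{k\le n}\lambda_k,\qquad S_n=\sum_{k\le n}\sqrt{\lambda_k},\qquad T(r)=\prod_{k\ge1}\max\{1,\lambda_kr\}=\max_{n\ge0}r^n\lambda_1\cdots\lambda_n .$$
A function $G:[1,\infty)\to[5,\infty)$ is *regular* if it is non-decreasing and $x\mapsto\log G(e^x)$ is convex.

The function $T$ is the associated function from the theory of quasianalytic classes [16]. The next two lemmas are standard.

**Lemma 1.** *Let $g$ be convex and subdifferentiable on $\mathbb E$, and let $p$ minimize $g+\frac12\|\cdot-\rho\|^2$ on a closed convex set $C$. Then some $\omega\in\partial g(p)$ satisfies $\langle\rho-\omega-p,y-p\rangle\le0$ on $C$. Hence $g(y)-g(p)\ge\langle\rho-p,y-p\rangle$ for $y\in C$.*

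For $a>0$, put
$$d\mu_a(s)=\frac{a\,ds}{\pi(a^2+s^2)},\qquad r(s)=\sqrt{a^2+s^2},\qquad s\in\mathbb R .$$

**Lemma 2** ([16,18])**.** *Let $Q\neq0$ be a complex polynomial of degree at most $d$.*

*(i) $\int\log|Q|\,d\mu_a\ge\log|Q(ia)|$, with equality if $Q$ has no zeros in the open upper half-plane.*

*(ii) $|Q(s)|\le(2|s|/b)^d\max_{[-b,b]}|Q|$ for real $|s|\ge b>0$.*

*(iii) If $q$ is the coefficient of degree $d$, then $\max_{[0,L]}|Q|\ge|q|(L/4)^d$.*

Apply the equality case of (i) to $Q(s)=cs+i\sqrt{1+c^2a^2}$. This gives the first of the following two facts, and the second is a direct integration:
$$\int\log^+(cr)\,d\mu_a\le\operatorname{arsinh}(ca)\le ca\quad(c>0),\qquad \mu_a\{r\le R\}=\frac2\pi\arccos\frac aR\quad(R\ge a).\tag{2}$$

**Lemma 3.** *(i) For $C>0$, the sequence $\lambda_k'=\lambda_{2k}/C$ satisfies*
$$T'(Cr)^2\le T(r),\qquad \Lambda'_n\ge\frac{\Lambda_n-\lambda_1}{2C},\qquad S_n'\ge\frac{S_n-\sqrt{\lambda_1}}{2\sqrt C}.$$

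*(ii) Let $G$ be regular, $\beta>0$ and $\int_1^\infty r^{-1-\beta}\log G(r)\,dr=\infty$. Then some step sequence satisfies $5T\le G$ on $[1,\infty)$ and $\sum\lambda_k^\beta=\infty$.*

**Proof.** Part (i) follows from $\lambda_{2k+1}\le\lambda_{2k}\le\lambda_{2k-1}$.

For (ii), let $g(x)=\log G(e^x)$. Its right derivative $g'$ tends to infinity, since otherwise the integral would converge. Put $x_k=\inf\{x\ge0:g'(x)\ge k\}$ and $\lambda_k=e^{-x_k}$. Then $\log T(e^x)=\int_0^x\lfloor g'\rfloor$, so
$$T(r)\le G(r)/G(1)\le rT(r)\qquad(r\ge1).$$
It remains to note that $\int_0^\infty r^{-1-\beta}\log T(r)\,dr=\beta^{-2}\sum\lambda_k^\beta$. □

## 3. Hump and Rate of the Inertial Two-Step Algorithm for Strongly Pseudomonotone EP

The following is the iteration of [1, Algorithm 2] with a simpler start. Our range of inertia contains the range $[0,\sqrt5-2)$ used there.

> **Algorithm 1** (Inertial two-step subgradient extragradient algorithm)
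>
> **Initialization:** Take a step sequence, parameters $0\le\vartheta_1\le\vartheta_2\le\dots\le\frac14$, and $u_0=u_1=v_0=x_0\in K$.
>
> **Step 1:** For $n\ge1$, put $\rho_n=u_n+\vartheta_n(u_n-u_{n-1})$ and report
> $$y_n=v_n=\arg\min_{y\in K}\{\lambda_nf(v_{n-1},y)+\tfrac12\|y-\rho_n\|^2\}.$$
>
> **Step 2:** By Lemma 1, choose a subgradient $\omega$ of $f(v_{n-1},\cdot)$ at $v_n$ such that $K$ lies in $H_n=\{y:\langle\rho_n-\lambda_n\omega-v_n,y-v_n\rangle\le0\}$. Compute
> $$u_{n+1}=\arg\min_{y\in H_n}\{\lambda_nf(v_n,y)+\tfrac12\|y-\rho_n\|^2\}.$$

For an unconstrained variational inequality, $H_n=\mathbb E$ and
$$v_n=\rho_n-\lambda_nF(v_{n-1}),\qquad u_{n+1}=\rho_n-\lambda_nF(v_n).\tag{3}$$
Thus the algorithm is predetermined and makes one evaluation per iteration.

Fix a problem in $\mathcal C_E(\gamma,L)$. Write $\delta=\lambda_nL$ and
$$p_n=\|u_n-\xi\|^2,\quad a_n=\|v_n-v_{n-1}\|,\quad b_n=\|u_{n+1}-v_n\|,\quad d_n=\|u_n-u_{n-1}\|.$$
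Inequality (4) below is essentially Lemma 11 of [1].

**Lemma 4.** *For $n\ge1$ and $0<t\le1$,*
$$p_{n+1}\le\|\rho_n-\xi\|^2-\|\rho_n-v_n\|^2-b_n^2+\delta(a_n^2+b_n^2)-2\gamma\lambda_n\|v_n-\xi\|^2,\tag{4}$$
$$b_n^2\le\tfrac\delta2\left(a_n^2/t+tb_n^2\right).\tag{5}$$

**Proof.** Let $y\in H_n$. Lemma 1 gives
$$\lambda_nf(v_n,y)-\lambda_nf(v_n,u_{n+1})\ge\langle\rho_n-u_{n+1},y-u_{n+1}\rangle.\tag{6}$$
The definition of $H_n$ gives $\lambda_n[f(v_{n-1},y)-f(v_{n-1},v_n)]\ge\langle\rho_n-v_n,y-v_n\rangle$. Hence, by (B2),
$$\lambda_nf(v_n,y)\ge\langle\rho_n-v_n,y-v_n\rangle-\tfrac\delta2(a_n^2+\|y-v_n\|^2).\tag{7}$$

Add (6) with $y=\xi$ to (7) with $y=u_{n+1}$, and use $f(v_n,\xi)\le-\gamma\|v_n-\xi\|^2$. Expanding the inner products gives (4).

Next, take $y=v_n+t(u_{n+1}-v_n)$ in (7) and use $f(v_n,y)\le tf(v_n,u_{n+1})$. Divide by $t$ and add (6) with $y=v_n$. This gives (5). □

The next lemma controls steps that are too long, for which (4) gives no bound. Put
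$$M_n=\max_{1\le k\le n}\max\{\|u_k-\xi\|,\|v_{k-1}-\xi\|\}.$$

**Lemma 5.** *For every $n\ge1$, we have $M_{n+1}\le9m^2M_n$, where $m=\max\{1,\delta\}$.*

**Proof.** Let $g=f(v_{n-1},\cdot)$, $\ell=\|v_{n-1}-\xi\|$ and $D=\|v_n-\xi\|$. Suppose first that $D>\ell$.

For $0<t\le1$, the point $w=\xi+t(v_n-\xi)$ lies in $K$, so $f(w,\xi)\le0$. Convexity and (B2) for the triple $(v_{n-1},w,\xi)$ give
$$t\,[g(\xi)-g(v_n)]\le g(\xi)-g(w)\le\tfrac L2\left[(\ell+tD)^2+t^2D^2\right].$$
Take $t=\ell/D$, or let $t\downarrow0$ if $\ell=0$. Then $g(\xi)-g(v_n)\le\frac52L\ell D$. By Lemma 1,
$$D^2-D\|\rho_n-\xi\|\le\lambda_n[g(\xi)-g(v_n)]\le\tfrac52\delta\ell D .$$
Since $\|\rho_n-\xi\|\le\frac32M_n$, we obtain $D\le4mM_n$. This also holds if $D\le\ell$. Hence $a_n\le5mM_n$.

If $b_n>a_n$, use (5) with $t=a_n/b_n$, or with $t\downarrow0$ if $a_n=0$. It gives $b_n\le\delta a_n$. Thus $b_n\le ma_n$ in all cases, and $\|u_{n+1}-\xi\|\le D+b_n\le9m^2M_n$. □

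For short steps we use an energy of Alvarez–Attouch type [19]:
$$W_n=p_n-\vartheta_np_{n-1}+\tfrac12d_n^2+\tfrac12b_{n-1}^2 .$$

**Lemma 6.** *We have $\frac14\|v_{n-1}-\xi\|^2\le W_n\le5M_n^2$. If $\delta\le1/320$, then $(1+\gamma\lambda_n)W_{n+1}\le W_n$.*

**Proof.** From $p_{n-1}\le2p_n+2d_n^2$ we get $W_n\ge\frac12(p_n+b_{n-1}^2)\ge\frac14\|v_{n-1}-\xi\|^2$. The upper bound follows from $d_n,b_{n-1}\le2M_n$.

Add three times (5), with $t=1$, to (4). Since $\|\rho_n-v_n\|^2+3b_n^2\ge\frac34\|u_{n+1}-\rho_n\|^2$, we obtain
$$p_{n+1}\le\|\rho_n-\xi\|^2-\tfrac34\|u_{n+1}-\rho_n\|^2-b_n^2+\tfrac52\delta(a_n^2+b_n^2)-2\gamma\lambda_n\|v_n-\xi\|^2 .$$
Now insert the following four relations, the last of which uses $\gamma\le L$:
$$\begin{aligned}
\|\rho_n-\xi\|^2&=(1+\vartheta_n)p_n-\vartheta_np_{n-1}+\vartheta_n(1+\vartheta_n)d_n^2,\\
\|u_{n+1}-\rho_n\|^2&\ge(1-\vartheta_n)d_{n+1}^2-\vartheta_n(1-\vartheta_n)d_n^2,\\
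a_n^2&\le3(b_n^2+d_{n+1}^2+b_{n-1}^2),\\
2\gamma\lambda_n\|v_n-\xi\|^2&\ge\gamma\lambda_np_{n+1}-2\delta b_n^2 .
\end{aligned}$$
As $\vartheta_n\le\frac14$, the result is
$$(1+\gamma\lambda_n)p_{n+1}-\vartheta_np_n+\left(\tfrac9{16}-10\delta\right)d_{n+1}^2+(1-12\delta)b_n^2\le p_n-\vartheta_np_{n-1}+\tfrac{29}{64}d_n^2+10\delta b_{n-1}^2 .$$
For $\delta\le1/320$, the right side is at most $W_n$. The left side is at least $(1+\gamma\lambda_n)W_{n+1}$, because $\gamma\lambda_n\le\delta$ and $\vartheta_n\le\vartheta_{n+1}$. □

**Theorem 1.** *Let $n_0$ be the first index with $320\lambda_{n_0}L\le1$. For all $n$, Algorithm 1 satisfies*
$$e_n^E(\gamma,L)\le5\,T(1000L)^2\exp\Big(-\frac\gamma4\sum_{k=n_0}^n\lambda_k\Big).\tag{8}$$
*Conversely, $\sup_{\gamma\le L}h^P(\gamma,L)\ge T(L/4)$.*

**Proof.** For $n<n_0$, we have $9m^2\le(960\lambda_nL)^2$. Lemma 5 therefore gives $M_{n_0}\le T(1000L)^2\|x_0-\xi\|$, which proves (8) for these $n$. For $n\ge n_0$, Lemma 6 gives
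$$\|v_n-\xi\|^2\le20M_{n_0}^2\prod_{k=n_0}^n(1+\gamma\lambda_k)^{-1}.$$
Now use $\log(1+x)\ge x/2$ on $[0,1]$.

For the converse, take $F(u)=zu$ on $\mathbb R$ with $0<z\le L$, and $x_0=1$. By (3), $v_n$ is a polynomial of degree $n$ in $z$. Its leading coefficient satisfies
$$q_1=-\lambda_1,\qquad q_{n+1}=-[(1+\vartheta_{n+1})\lambda_n+\lambda_{n+1}]\,q_n .$$
Thus $|q_n|\ge\lambda_1\cdots\lambda_n$. Apply Lemma 2(iii) and maximize over $n$. □

## 4. Lower Bounds for All Predetermined Methods

Identify $\mathbb R^2$ with $\mathbb C$, and let $F(u)=z(u-\xi)$ and $K=\mathbb C$. Induction in (1) gives
$$y_n-\xi=P_n(z)(x_0-\xi),\qquad\deg P_n\le n,\qquad P_n(0)=1 .$$
For $z=\gamma+is$, this problem belongs to $\mathcal C_M(\gamma,|z|)$. Take $a=\gamma$ and $Q_n(s)=P_n(\gamma+is)$. Then
$$Q_n(ia)=1,\qquad|Q_n(s)|\le e_n^M(\gamma,r(s)).\tag{9}$$

By Lemma 2(i), any decrease of the error for some $s$ must be paid for by an increase for other $s$. The degree limits how much of this increase can occur at very large $s$. We write $\log^-x=\max\{0,-\log x\}$.

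**Lemma 7.** *Let $\deg Q\le d$, $Q(ia)=1$ and $2a\le R\le\infty$. Let $G\ge1$ be non-decreasing, and suppose that $|Q(s)|\le G(r(s))$ whenever $r(s)\le R$. Then*
$$\int\log^-|Q|\,d\mu_a\le\int\log G(\min\{r,R\})\,d\mu_a+\frac{3ad}R.\tag{10}$$

**Proof.** By Lemma 2(i), the left side is at most $\int\log^+|Q|\,d\mu_a$. This settles the case $R=\infty$.

Otherwise, let $b=\sqrt{R^2-a^2}\ge\frac{\sqrt3}2R$. For $r(s)>R$, Lemma 2(ii) gives $|Q(s)|\le G(R)(3r(s)/R)^d$. Hence, on the whole line,
$$\log^+|Q|\le\log G(\min\{r,R\})+d\log^+(3r/R).$$
Integrate and use (2). □

**Theorem 2.** *Fix $\gamma>0$ and a predetermined method, whose coefficients may depend on $\gamma$.*

*(i) Suppose that $h^M(\gamma,L)\le A\,T(L)$ for all $L\ge\gamma$, with $A\ge1$. Then*
$$e_n^M(\gamma,2\gamma)\ge A^{-3/2}\exp(-6\gamma\Lambda_n)\qquad\text{whenever }2\gamma\lambda_n\le1 .$$

*(ii) Suppose that $e_n^M(\gamma,L)\to0$ for every $L\ge\gamma$. Then*
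$$\int_\gamma^\infty\frac{\log h^M(\gamma,L)}{L^2}\,dL=\infty\qquad\text{and}\qquad\log\frac1{e_n^M(\gamma,2\gamma)}=o(n).$$
*In particular, the convergence is not linear.*

**Proof.** By (2), $\mu_\gamma\{r\le2\gamma\}=\frac23$. So (9) gives
$$\tfrac23\log\frac1{e_n^M(\gamma,2\gamma)}\le\int\log^-|Q_n|\,d\mu_\gamma.\tag{11}$$

(i) Apply Lemma 7 with $G=AT$ and $R=1/\lambda_n$. The factors of $T$ with $k>n$ equal one on $[0,R]$, so
$$\log T(\min\{r,R\})\le\sum_{k\le n}\log^+(\lambda_kr).$$
By (2), the right side of (11) is at most
$$\log A+\gamma\Lambda_n+3\gamma n\lambda_n\le\log A+4\gamma\Lambda_n .$$

(ii) For the first claim we may assume that $h^M(\gamma,\cdot)$ is finite. Lemma 7 with $R=\infty$, together with (11), gives $\int\log h^M(\gamma,r)\,d\mu_\gamma=\infty$. Under $\mu_\gamma$, the variable $r$ has density $2\gamma/(\pi r\sqrt{r^2-\gamma^2})$. The first claim follows.

For the second claim, fix $R\ge2\gamma$. For large $n$ we have $e_n^M(\gamma,R)\le1$, so Lemma 7 applies with $G=1$. The right side of (11) is then at most $3\gamma n/R$, and $R$ is arbitrary. □

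**Corollary 1.** *Let $(\lambda_k)$ be a step sequence with infinite sum. Algorithm 1 with steps $\lambda_{2k}/1000$ satisfies*
$$h^E(\gamma,L)\le5T(L),\qquad\liminf_{n\to\infty}\frac{\log(1/e_n^E(\gamma,L))}{\gamma\Lambda_n}\ge\frac1{8000}\qquad(0<\gamma\le L).$$
*Every predetermined method with $h^E(\gamma,L)=O(T(L))$ for $L\ge\gamma$ satisfies*
$$\limsup_{n\to\infty}\frac{\log(1/e_n^E(\gamma,L))}{\gamma\Lambda_n}\le6\qquad(L\ge2\gamma).$$

**Proof.** Combine (8), Lemma 3(i) and Theorem 2(i). □

**Corollary 2.** *Let $G$ be regular. Some predetermined method converges on $\mathcal C_E$ and has $h^E(\gamma,L)\le G(L)$ for all $L\ge\max\{1,\gamma\}$ if and only if*
$$\int_1^\infty\frac{\log G(L)}{L^2}\,dL=\infty .$$

**Proof.** Necessity is Theorem 2(ii) with $\gamma=1$. Sufficiency follows from Lemma 3(ii) with $\beta=1$ and Corollary 1. □

**Remark 1.** The lower bounds extend to coefficients that depend on the observed operator values, provided that they are continuous where all these values vanish. Indeed, as $x_0\to\xi$, the ratio $(y_n-\xi)/(x_0-\xi)$ tends to the polynomial of the method with frozen coefficients, so (9) still holds. This includes gradient clipping. It excludes rules based on $\|u-v\|/\|F(u)-F(v)\|$.

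**Remark 2.** When $K$ is bounded, a feasible iterate is never farther than $\operatorname{diam}K$ from $\xi$. The hump then measures how much of a good starting point can be lost. For example, if $\xi$ is interior and $x_0$ is close enough to it, the first $n$ iterations of Algorithm 1 on a variational inequality coincide with (3).

## 5. Application to Variational Inequality Problems

### 5.1. Exact Optimality for Strongly Monotone Operators

Consider the gradient projection method $y_k=P_K(y_{k-1}-\lambda_kF(y_{k-1}))$. Non-expansiveness of $P_K$ gives the classical bound $e_n^M(\gamma,L)\le E_n(L)$, where
$$E_n(L)=\prod_{k\le n}(1-2\lambda_k\gamma+\lambda_k^2L^2)^{1/2}.$$
Equality holds for $F(u)=z(u-\xi)$ with $\operatorname{Re}z=\gamma$ and $|z|=L$.

**Theorem 3.** *Fix $\gamma>0$.*

*(i) Let $0<\lambda_k\le1/\gamma$ for $k\le n$. Suppose that a predetermined method satisfies $e_N^M(\gamma,L)\le E_n(L)$ for some $N$ and all $L\ge\gamma$. Then equality holds for all $L\ge\gamma$.*

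*(ii) Let $\sigma>0$. Suppose that a predetermined method satisfies $h^M(\gamma,L)\le Ae^{\sigma L}$ and $e_n^M(\gamma,L)\le C(L)n^{-\alpha}$ for all $L\ge\gamma$ and $n\ge1$. Then*
$$\alpha\le2\sigma\gamma/\pi .$$
*Gradient projection with $\lambda_k=2\sigma/(\pi k)$ attains this value, with $A=1$, for all $\gamma$ simultaneously.*

**Proof.** (i) Let $\widehat Q(s)=\prod_{k\le n}(1-\lambda_k(\gamma+is))$. Then $|\widehat Q(s)|=E_n(r(s))$, and $\widehat Q$ has no zeros in the open upper half-plane. By Lemma 2(i),
$$\int\log|\widehat Q|\,d\mu_\gamma=0\le\int\log|Q_N|\,d\mu_\gamma .$$
By (9), $|Q_N|\le|\widehat Q|$ on $\mathbb R$. Hence $|Q_N|=|\widehat Q|$ on $\mathbb R$, and (9) gives the claim.

(ii) We may assume $A\ge1$. Apply Lemma 7 with $G(r)=Ae^{\sigma r}$ and $R=n\ge2\gamma$. Since $r\le\gamma+|s|$,
$$\int\min\{r,n\}\,d\mu_\gamma\le\frac{2\gamma}\pi\log n+O(1).$$
For each fixed $L>\gamma$, relations (2), (9) and (10) then give
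$$\frac2\pi\arccos\frac\gamma L\cdot\big(\alpha\log n-\log C(L)\big)\le\frac{2\sigma\gamma}\pi\log n+O(1).$$
Let $n\to\infty$, and then $L\to\infty$.

For attainment, put $c=2\sigma/\pi$. Euler's product gives $\prod_k(1+c^2L^2/k^2)=\sinh(\pi cL)/(\pi cL)\le e^{2\sigma L}$. Factoring these terms out of $E_n$, we obtain
$$E_n(L)\le e^{\sigma L}\exp\Big(-\sum_{k\le n}\frac{c\gamma k}{k^2+c^2L^2}\Big).$$
The sum is non-negative and equals $c\gamma\log n+O(1)$. □

### 5.2. Potential Operators

For $F=\nabla\Phi$, inertia can do more. Let $(\lambda_k)$ be positive and non-increasing with $S_n\to\infty$. In Algorithm 2 and Theorem 4 it need not tend to zero. Let $\phi:(0,\infty)\to(0,\infty)$ be non-decreasing, with
$$\int_0^\infty\phi(t)t^{-3/2}dt\le1.\tag{12}$$
For $j\in\mathbb Z$, put $\tau_j=2^{2-j}$ and $\nu_j=\phi(4^{j+1})$. The part of (12) over $[4^{j+1},4^{j+2}]$ is at least $\nu_j\tau_j/8$, so
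$$\sum_j\nu_j\tau_j\le8.\tag{13}$$

The step below is the accelerated step of Auslender and Teboulle [20]. Sharing time between restart lengths is an idea of Luby, Sinclair and Zuckerman [21], and a related schedule appears in [14].

> **Algorithm 2** (Restarted inertial algorithm for potential operators)
>
> **Initialization:** Put $x=x_0\in K$. Steps are numbered $n=1,2,\dots$ across all runs.
>
> **Step $n$:** Given $(x,z,B)$, let $\beta>0$ solve $\beta^2=\lambda_n(B+\beta)$. Put $B^+=B+\beta$ and
> $$w=\frac{Bx+\beta z}{B^+},\qquad z^+=P_K(z-\beta\nabla\Phi(w)),\qquad x^+=\frac{Bx+\beta z^+}{B^+}.$$
> Report $y_n=x^+$ and replace $(x,z,B)$ by $(x^+,z^+,B^+)$.
>
> **Run of type $j$:** Set $z=x$ and $B=0$. Take steps until the numbers $\sqrt{\lambda_n}$ used in this run add up to at least $\tau_j$.
>
> **Epoch $m=0,1,\dots$:** Let $k$ be the index of the next step. For each $j$ with $\tau_j\ge\sqrt{\lambda_k}$, in increasing order, perform $\lfloor2^m\nu_j\rfloor$ runs of type $j$.

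Every epoch is finite by (13), and all late epochs are non-empty. The algorithm is predetermined. To analyse it, put
$$V=2B(\Phi(x)-\Phi(\xi))+\|z-\xi\|^2 .$$

**Lemma 8.** *Consider a problem in $\mathcal C_P(\gamma,L)$ and a step with $\delta=\lambda_nL$. Let $N^2$ be the largest value of $V$ before this step. If $\delta\le1$, then $V^+\le V$. If $\delta>1$, then $V^+\le(4\delta)^3N^2$.*

**Proof.** We have $x^+-w=(\beta/B^+)(z^+-z)$ and $\beta^2/B^+=\lambda_n$. Smoothness and convexity give
$$B^+\Phi(x^+)\le B\Phi(x)+\beta\Phi(\xi)+\beta\langle\nabla\Phi(w),z^+-\xi\rangle+\tfrac\delta2\|z^+-z\|^2 .$$
The projection gives
$$2\beta\langle\nabla\Phi(w),z^+-\xi\rangle\le\|z-\xi\|^2-\|z^+-\xi\|^2-\|z^+-z\|^2 .$$
Hence
$$V^+\le V+(\delta-1)\|z^+-z\|^2,\tag{14}$$
which proves the first claim.

Now let $\delta>1$. The point $x$ is a convex combination of earlier points $z$, so both $x$ and $z$ lie within $N$ of $\xi$. We claim that
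$$\beta\|\nabla\Phi(w)-\nabla\Phi(\xi)\|\le4\delta N.\tag{15}$$
If $B=0$, this is clear, because $\beta=\lambda_n$ and $w=z$.

If $B>0$, then $B\ge\lambda_n$, and so $\beta\le2\sqrt{\lambda_nB}$. The standard inequality for smooth convex functions [22, Theorem 2.1.5] and $\langle\nabla\Phi(\xi),x-\xi\rangle\ge0$ give
$$\|\nabla\Phi(x)-\nabla\Phi(\xi)\|^2\le2L(\Phi(x)-\Phi(\xi))\le LN^2/B .$$
Thus $\beta\|\nabla\Phi(x)-\nabla\Phi(\xi)\|\le2\sqrt\delta N$. Also, $\beta\|\nabla\Phi(w)-\nabla\Phi(x)\|\le\delta\|z-x\|\le2\delta N$. This proves (15).

Since $\xi=P_K(\xi-\beta\nabla\Phi(\xi))$, we obtain $\|z^+-z\|\le2N+4\delta N\le6\delta N$. Then (14) gives $V^+\le36\delta^3N^2$. □

**Theorem 4.** *Suppose that $\lambda_kL\le1$ for all large $k$, and put $D=\prod_{\lambda_kL>1}(4\lambda_kL)^{3/2}$. Then Algorithm 2 satisfies $h^P(\gamma,L)\le D$. Let $m_0$ be the first epoch at whose start $\lambda_kL\le1$. For every step $n$ after epoch $m_0$,*
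$$e_n^P(\gamma,L)\le2D\cdot2^{-\phi(\gamma)S_n/64}.\tag{16}$$

**Proof.** A restart sets $V=\|x-\xi\|^2$, which does not exceed the largest earlier value of $V$. So Lemma 8 gives $h^P\le D$.

Consider a run in which every step has $\lambda_nL\le1$, and let $\bar x$ be its starting point. Then $V\le\|\bar x-\xi\|^2$ throughout, so all reports of this run lie within $\|\bar x-\xi\|$ of $\xi$. Strong convexity also gives
$$\gamma B\|x-\xi\|^2\le\|\bar x-\xi\|^2 .$$
Choose $j$ with $4^j\le\gamma<4^{j+1}$. Each step increases $\sqrt B$ by at least $\beta/(2\sqrt{B^+})=\sqrt{\lambda_n}/2$. A run of type $j$ therefore ends with $B\ge\tau_j^2/4\ge4/\gamma$, and it halves the error.

This type is admitted in every epoch $m\ge m_0$, because $\tau_j\ge4/\sqrt L\ge\sqrt{\lambda_k}$ there. Moreover, $\nu_j\ge\phi(\gamma)$.

Any admitted run of type $i$ increases $S_n$ by at most $2\tau_i$. By (13), epoch $m$ increases $S_n$ by at most $16\cdot2^m$. If step $n$ lies in epoch $m+1$, with $m\ge m_0$, it follows that $S_n\le64\cdot2^m$. Epoch $m$ has then already supplied
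$$\lfloor2^m\nu_j\rfloor\ge\phi(\gamma)S_n/64-1$$
halving runs. This proves (16). □

**Theorem 5.** *In (ii) and (iii), $\phi$ is any positive non-decreasing function, and $c>0$ does not depend on $\gamma$, $L$ or $n$.*

*(i) Let $G$ be regular. Some predetermined method converges on $\mathcal C_P$ and has $h^P(\gamma,L)\le G(L)$ for all $L\ge\max\{1,\gamma\}$ if and only if*
$$\int_1^\infty\frac{\log G(L)}{L^{3/2}}\,dL=\infty .$$

*(ii) Let $(\lambda_k)$ be a step sequence with $S_n\to\infty$. Some predetermined method satisfies*
$$h^P(\gamma,L)\le T(L),\qquad e_n^P(\gamma,L)\le C(\gamma,L)\,e^{-c\phi(\gamma)S_n}\qquad(0<\gamma\le L)$$
*if and only if $\int_0^\infty\phi(t)t^{-3/2}dt<\infty$.*

*(iii) Let $L$ be known and normalized to one. Some predetermined method satisfies*
$$e_n^P(\gamma,1)\le C(\gamma)\,e^{-c\phi(\gamma)n}\qquad(0<\gamma\le1)$$
*if and only if $\int_0^1\phi(t)t^{-3/2}dt<\infty$. In that case one can take $C(\gamma)=2$.*

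**Proof.** *Sufficiency.* For (ii), scale $\phi$ so that (12) holds, and run Algorithm 2 with steps $\lambda_k'=\lambda_{2k}/4$. Lemma 3(i) gives $D\le T'(4L)^{3/2}\le T(L)$, and (16) gives the rate. Part (i) follows from this and Lemma 3(ii) with $\beta=\frac12$.

For (iii), extend $\phi$ by the constant $\phi(1)$, scale it to satisfy (12), and take $\lambda_k=1$. Then $D=1$, $S_n=n$ and $m_0=0$. Bound (16) also holds during epoch 0, because there $n\le16$, while (12) forces $\phi(\gamma)\le\frac12$.

*Necessity.* Use the problems $F(u)=t(u-\xi)$ with real $t>0$, and put $Q_n(s)=P_n(a^2+s^2)$. Then
$$\deg Q_n\le2n,\qquad Q_n(ia)=1,\qquad|Q_n(s)|\le e_n^P(\gamma,L)\quad\text{if }\gamma\le r(s)^2\le L .$$

For (i), take $a=1$ and $R=\infty$ in Lemma 7. This gives
$$\tfrac23\log\frac1{e_n^P(1,4)}\le\int\log G(r^2)\,d\mu_1 .$$
The left side tends to infinity. The substitution $L=r^2$ gives the stated integral condition.

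For (ii), apply Lemma 7 with the bound $T(r^2)$ and $R=\lambda_n^{-1/2}$. For large $n$, relation (2) gives
$$\int\log^-|Q_n|\,d\mu_a\le2aS_n+6an\sqrt{\lambda_n}\le8aS_n .$$
For each $s$, the assumed rate gives $\liminf_nS_n^{-1}\log^-|Q_n(s)|\ge c\phi(a^2+s^2)$. By Fatou's lemma,
$$8a\ge c\int\phi(a^2+s^2)\,d\mu_a(s)=\frac{ca}\pi\int_{a^2}^\infty\frac{\phi(t)\,dt}{t\sqrt{t-a^2}}\ge\frac{ca}\pi\int_{a^2}^\infty\frac{\phi(t)}{t^{3/2}}\,dt .$$
Divide by $a$ and let $a\downarrow0$.

For (iii), let $a\le\frac12$. Apply Lemma 7 with $R=1$ and the constant bound $\max\{1,C(a^2)\}$. This gives $\int\log^-|Q_n|\,d\mu_a\le6an+O(1)$. The same use of Fatou's lemma, restricted to $r\le1$, gives $c\int_0^1\phi(t)t^{-3/2}dt\le6\pi$. □

**Remark 3.** Let $\kappa=L/\gamma\ge2$, with $L$ known. Part (iii) concerns a single schedule, which depends neither on $\gamma$ nor on the target accuracy. For every $\varepsilon>0$, such a schedule can achieve
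$$2\exp\big(-cn/(\sqrt\kappa\,\log^{1+\varepsilon}\kappa)\big).$$
None can achieve $C(\kappa)\exp(-cn/(\sqrt\kappa\log\kappa))$ for all $\kappa$. In particular, none matches the rate of Nesterov's method tuned to $\gamma$.

## 6. Step-Size Sequences and the Nash–Cournot Model

Let $N(r)$ be the number of indices with $\lambda_kr>1$. Then $\log T(L)=\int_0^LN(r)\,dr/r$. Table 1 lists the resulting asymptotics for the five sequences tested on the electricity market in [1].

**Table 1.** Hump and rate of the step-size sequences in [1, Table 5].

| $\lambda_n$ | $\log T(L)\sim$ | $\Lambda_n\sim$ | Iterations reported in [1] |
|---|---|---|---|
| $1/((n+1)\log(n+3))$ | $L/\log L$ | $\log\log n$ | 2311 |
| $1/(n+1)$ | $L$ | $\log n$ | 1254 |
| $\log(n+3)/(n+1)$ | $L\log L$ | $\frac12\log^2n$ | 662 |
| $1/\log(n+1)$ | $e^L/L$ | $n/\log n$ | 442 |
| $1/\log\log(n+20)$ | $\exp(e^L)/(Le^L)$ | $n/\log\log n$ | 434 |

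The reported counts decrease as $\Lambda_n$ increases. Our worst-case bounds do not predict these individual numbers, but they show what each gain costs. By Theorem 1, the fastest sequence has a hump that is triply exponential in $L$, already on one-dimensional quadratics.

The market itself is a potential game in the sense of [23]. Let $I_i$ be the set of generating units of company $i$. The negative marginal profits are the partial derivatives of
$$\Phi(u)=\sum_jc_j(u_j)+\Big(\sum_ju_j\Big)^2+\sum_i\Big(\sum_{j\in I_i}u_j\Big)^2-378.4\sum_ju_j .$$
With the data of [1], each cost $c_j$ is a strongly convex quadratic, so this variational inequality belongs to $\mathcal C_P$.

**Discussion.** Three comparisons follow.

1. With a hump of $\exp(O(L))$, the best rate on general strongly monotone problems is a power of $n$. On potential problems, Algorithm 2 with $\lambda_k=1/k$ gives $\exp(-c\phi(\gamma)\sqrt n)$.
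2. A hump of $\exp(O(\sqrt L))$ rules out convergence on $\mathcal C_M$. On $\mathcal C_P$ it is attained by Algorithm 2 with $\lambda_k=1/k^2$.
3. Algorithm 1 with non-summable steps cannot reach that smaller hump even on $\mathcal C_P$. Its hump is at least $T(L/4)$, and $\int^\infty r^{-2}\log T(r)\,dr=\infty$.

## 7. Conclusions

For predetermined methods, the hump and the rate observed in [1] cannot be improved separately. On strongly pseudomonotone equilibrium problems, the two-step algorithm gives the optimal trade-off up to absolute constants, and no choice of inertia or memory changes its order. On potential problems, stronger inertia replaces $\sum\lambda_k$ by $\sum\sqrt{\lambda_k}$, and the cost of not knowing $\gamma$ is described by an integral condition.

The constants in Corollary 1 are not sharp, and exact constants are proved only in Theorem 3. For irregular hump bounds, we have proved only that the integral conditions are necessary.
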